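# Tight Bounds for Online View Maintenance with Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Updates to the base tables of a materialized view are cheaper to process in batches, but a response-time constraint limits the cost of the pending updates to $H$. For concave costs, Munagala, Yang, and Yu gave a constant-competitive algorithm that exceeds $H$ by a constant factor, and asked what is achievable when $H$ must be respected. We answer this question under their normalization that one update costs at least 1. The optimal randomized ratio against an oblivious adversary is $\Theta(\log^2 H)$ for real-valued concave costs and $\Theta(\log H)$ for integer-valued ones. For $0<\epsilon\le1/2$, we also give a randomized $O(\log(1/\epsilon))$-competitive algorithm, against the same adversary, whose pending cost never exceeds $(1+\epsilon)H$. This is optimal whenever $\epsilon\ge1/H$. The algorithm discounts fractional flushes as they age, so that two logarithmic losses add instead of multiplying. The $\Omega(\log^2H)$ bound uses concavity to encode arbitrary covering constraints.

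## 1 Introduction

A *materialized view* stores the answer to a query over several *base tables*, and goes stale as those tables change. Many updates can be applied together for less than they cost separately, so a database system gains by letting them accumulate. However, a user may ask for the view at any moment, and the backlog must then be cleared within a promised time. The system has to decide online which tables to bring up to date in order to keep this promise cheaply.

He et al. [11] studied this problem mainly offline. Munagala, Yang, and Yu [13] gave a deterministic constant-competitive online algorithm that relaxes the constraint by a constant factor, which is at least 64 in their analysis. They also remarked that ratio $O(\frac1\epsilon\log H)$ is attainable with relaxation $1+\epsilon$. They left open the best ratio without relaxation, particularly against oblivious adversaries.

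**Problem statement.** There are base tables $v_1,\dots,v_n$. Processing $x$ updates of $v_i$ together costs $f_i(x)$, where $f_i$ is concave and non-decreasing, $f_i(0)=0$, and $f_i(1)\ge1$. In each time step a vector of updates arrives, and the algorithm then processes any updates it likes. The numbers $Z_i$ left pending must satisfy $\sum_i f_i(Z_i)\le H$, where $H\ge2$.

Let OPT be the least total cost of an offline scheme obeying this constraint. An algorithm has *relaxation* $1+\epsilon$ if it obeys the constraint with $(1+\epsilon)H$ in place of $H$, for every outcome of its random choices. It is $\rho$-competitive if its expected cost is at most $\rho\cdot\mathrm{OPT}$ plus a term independent of the update sequence. For our algorithms this term is $O(\rho H)$. Randomized algorithms face an oblivious adversary. We do not consider running time.

**Our results.** We determine the following optimal ratios, in the worst case over $n$ and the cost functions.

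| Bound on pending cost | Deterministic | Randomized |
|---|---|---|
| $(1+\epsilon)H$, with $1/H\le\epsilon\le1/2$ | $\Theta(1/\epsilon)$ | $\Theta(\log(1/\epsilon))$ |
| $H$, integer-valued costs | $\Theta(H)$ | $\Theta(\log H)$ |
| $H$, real-valued costs | $\Theta(H)$ | $\Theta(\log^2H)$ |

The randomized column is the main contribution. Its first entry strengthens the main theorem of [13] to the optimal tradeoff, and the other two answer the open question. The last entry shows that view maintenance is strictly harder than paging with arbitrary page sizes.

Section 2 develops a charging argument shared by all our algorithms and applies it to the deterministic case. Section 3 proves the $O(\log^2H)$ bound. Section 4 proves the $O(\log(1/\epsilon))$ bound for all $0<\epsilon\le1/2$. The lower bounds are in Section 5.

**Related work.** Paging with cache size $k$ has deterministic ratio $k$ [14] and randomized ratio $\Theta(\log k)$ [10]. The randomized bound extends to weighted pages [4] and, by work of Adamaszek et al. [2] improving [5], to arbitrary sizes and costs. From these papers we take multiplicative updates, the truncation used in knapsack-cover inequalities, and rounding by balanced distributions.

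Buffer scheduling for block devices [1] and block-aware caching [6] both allow batched evictions, but at a fixed price. Coester et al. [6] obtain ratio $O(\log^2k)$ for uniform eviction costs by independent rounding with repairs, and Section 3 follows their plan. Non-linear paging [7] allows a non-linear space function, again with fixed prices. In our problem both the price and the benefit of a flush depend on the history.

Online set cover with $m$ sets and $T$ elements has ratio $O(\log m\log T)$ [3]. Doron-Arad and Naor [8] and Levin [12] recently proved unconditional randomized lower bounds, the latter tight up to doubly logarithmic factors. We need a bound of this type as a tool, and prove the required case directly to avoid losing those factors.

## 2 Simple Deterministic Algorithm

Let $a_i$ be the number of updates of $v_i$ received so far. A scheme that has processed $p$ of them is at *position* $p$. To *flush* $v_i$ is to move to position $a_i$.

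Each of our algorithms keeps a *base position* $\beta_i$, initially 0. It changes only in a *forced flush*, which flushes $v_i$ and sets $\beta_i=a_i$. Define

$$b_i=f_i(a_i-\beta_i),\qquad B=\sum_i b_i,\qquad D=B-H.$$

The *saving* of a position $p\in[\beta_i,a_i]$ is $\sigma_i(p)=b_i-f_i(a_i-p)$. It is non-decreasing in $p$, from $\sigma_i(\beta_i)=0$ to $\sigma_i(a_i)=b_i$. By concavity, the saving of a fixed position does not increase when updates arrive. Positions $p_i$ have total pending cost at most $H$ exactly when $\sum_i\sigma_i(p_i)\ge D$.

Table $v_i$ is *active* if $b_i>0$, in which case $b_i\ge1$. Its *weight* $w_i$ is then the power of 4 with $w_i/4<b_i\le w_i$. Our algorithms are never behind the base position, so a flush costs them at most $w_i$. The forced flushes of $v_i$ divide time into *epochs*. A *stage* is a maximal part of an epoch in which $v_i$ is active and $w_i$ is constant.

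After the arrivals of each step, our algorithms run a deterministic continuous process that creates *mass* on the active tables. A forced flush of $v_i$ occurs as soon as the mass created on it during its current stage reaches 1. The process then continues with the new value of $D$. It always terminates, since the creation rates will be bounded away from zero between forced flushes, and each forced flush makes a table inactive.

Let $C$ be the total mass created, with each piece multiplied by the weight of its table at creation. The forced flushes cost at most $C$ in total, and there are at most $C$ of them.

For $0<\epsilon\le1$ we will use the implications

$$D>\epsilon H\ \Rightarrow\ B\le 2D/\epsilon,\qquad\quad D>0\ \Rightarrow\ \sum_i\min(b_i,D)\le2HD.\tag{1}$$

The first follows from $B=D+H$. For the second, either $D\ge H$ and so $B\le2D$, or fewer than $2H$ tables are active.

For the analysis, fix an optimal offline scheme. Let $p_i^*$ be its position at the end of the current step, and put $\sigma_i^*=\max\{0,\,b_i-f_i(a_i-p_i^*)\}$. We follow this scheme with a *pointer* $r_i$, which equals $\beta_i$ at the start of each stage. In every step, just before the continuous process, we *reset* $r_i$ to $a_i$ if $\sigma_i(r_i)<\sigma_i^*/2$. Let $R$ be the sum of $w_i$ over all resets of all tables.

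**Lemma 1.** *During the continuous process, $\sum_i\sigma_i(r_i)\ge D/2$, where the sum is over active tables. Moreover, $R\le27(\mathrm{OPT}+H)$.*

*Proof.* The offline scheme is feasible, so $\sum_i\sigma_i^*\ge D$. The resets ensure $\sigma_i(r_i)\ge\sigma_i^*/2$, which gives the first claim.

Call the positions taken by the offline scheme on $v_i$ *cuts*. They divide the updates of $v_i$ into batches, the last of which may remain pending. Let $O_i$ be the total cost of these batches, so that $\sum_iO_i\le\mathrm{OPT}+H$.

Consider disjoint intervals $(p,p']$, each containing a cut. A batch meets at most two of them, since otherwise the middle one would contain no cut. As $f_i$ is monotone and subadditive,

$$\sum f_i(p'-p)\le2O_i.\tag{2}$$

Suppose a reset from $r$ to $r'$ is not the first of its stage. Then $\sigma_i(r)<\sigma_i^*$, so $(r,r']$ contains the cut $p_i^*$. Also $f_i(r'-r)=b_i-\sigma_i(r)>b_i/2>w_i/8$. These intervals are disjoint, so by (2) such resets contribute at most $16O_i$.

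Now consider an epoch that contains a reset, and let $(\beta,\beta']$ be its interval of updates. This interval contains a cut, because $\sigma_i^*>0$ at the reset. The weights of the epoch's stages are distinct powers of 4, so they sum to at most $\frac{16}3f_i(\beta'-\beta)$. By (2), the first resets of stages contribute at most $\frac{32}3O_i$. $\square$

The deterministic algorithm performs only forced flushes. While $D>\epsilon H$, it creates mass on each active table at rate $\min(b_i,D)/w_i$.

**Theorem 1.** *For concave costs and $0\le\epsilon\le1$, there is a deterministic $O(\min\{H,1/\epsilon\})$-competitive algorithm with relaxation $1+\epsilon$.*

*Proof.* Every step ends with $B\le(1+\epsilon)H$. By (1), $C$ grows at rate at most $2\min\{H,1/\epsilon\}D$. The tables that have had a reset in their current stage contribute at least $\sum_i\min(\sigma_i(r_i),D)\ge D/2$ to this rate. Their total contribution is at most $R$, since a stage creates mass at most 1. Hence $C\le4\min\{H,1/\epsilon\}R$. $\square$

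**Remark.** For $\epsilon>0$, the classical flush-when-full rule also has ratio $O(1/\epsilon)$. It flushes everything when the pending cost $F$ exceeds $(1+\epsilon)H$, and by subadditivity the optimum has paid at least $F-H$ since the previous flush. The difficulty lies in beating $1/\epsilon$.

## 3 $O(\log^2H)$-Competitive Algorithm Without Relaxation

We now treat mass as a fractional flush. Each piece of mass on $v_i$ is placed at the position $a_i$ current at its creation, and is discarded when the stage ends. Let $V_i$ be the integral of $\min(\sigma_i(p),D)$ over the mass on $v_i$, and let $V=\sum_iV_i$.

Put $\gamma=6+5\ln H$. While $D>0$ and $V<\gamma D$, create mass on each active table at rate

$$\frac{V_i+\min(b_i,D)/H}{w_i}.$$

**Lemma 2.** $C\le2(\gamma+2)\ln(H+1)\cdot R$.

*Proof.* By (1), $C$ grows at rate at most $(\gamma+2)D$. Let $y_i\le1$ be the mass on $v_i$ at positions at least $r_i$. If $v_i$ has had a reset in its current stage, set

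$$\Phi_i=w_i\ln\frac{1+1/H}{y_i+1/H},$$

and otherwise set $\Phi_i=0$. This potential is non-negative. It increases only at resets, each time by at most $w_i\ln(H+1)$.

While mass is being created, $w_iy_i$ grows at rate at least $(y_i+1/H)\min(\sigma_i(r_i),D)$. By Lemma 1, $\sum_i\Phi_i$ therefore falls at rate at least $D/2$. Comparing the two rates proves the claim. $\square$

The online algorithm performs the forced flushes. After the continuous process, it flushes each active table independently with probability $1-e^{-\mu}$, where $\mu$ is the mass created on that table in this step. If the pending cost still exceeds $H$, it performs a *rescue*, which flushes all tables. Random flushes and rescues do not change the base positions or the masses.

**Lemma 3.** *The expected cost of the algorithm is at most $6C+2$.*

*Proof.* Forced and random flushes cost at most $2C$ in expectation. At the end of a step, either $D\le0$ or $\gamma D\le V\le B=H+D$. In both cases $B\le2H$, so a rescue costs at most $2H$.

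Divide the steps greedily into maximal *windows* $[t_0,t_1]$ such that steps $t_0+1,\dots,t_1$ contain no forced flush and create total mass at most 1. The windows depend only on the input, and there are at most $2C+1$ of them. It suffices to show that a window contains at most one rescue, and contains one with probability at most $1/H$.

Evaluate all quantities at the end of step $t_1$. If $D\le0$, the base positions are feasible throughout the window. Otherwise, call the mass now present *old* if it was created by the end of step $t_0$. Old mass contributes at least $(\gamma-1)D$ to $V$.

After a rescue in the window, the algorithm is at or beyond every position carrying old mass. Each table has mass at most 1, so these positions still give total saving at least $D$ at time $t_1$. Hence there is no second rescue.

Let $q_i$ be the largest position of old mass on $v_i$ whose random flush took place, or $\beta_i$ if there is none. The variables $\xi_i=\min(\sigma_i(q_i),D)/D$ are independent and lie in $[0,1]$. A step that created old mass $\mu$ on $v_i$ is the last such step with a random flush of $v_i$ with probability at least $(1-e^{-\mu})e^{-(1-\mu)}\ge\mu/e$. Thus $\sum_i\mathbb E\xi_i\ge(\gamma-1)/e$.

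A rescue requires $\sum_i\xi_i<1$. Using $e^{-\xi}\le1-(1-1/e)\xi$ on $[0,1]$ and $(1-1/e)/e>1/5$, we obtain

$$\Pr\Big[\sum_i\xi_i<1\Big]\le e\prod_i\mathbb E\,e^{-\xi_i}\le e^{1-(\gamma-1)/5}=1/H.\qquad\square$$

Lemmas 1–3 give the following.

**Theorem 2.** *For concave costs, there is a randomized algorithm without relaxation that is $O(\log^2H)$-competitive against an oblivious adversary.*

## 4 $O(\log(1/\epsilon))$-Competitive Algorithm

Section 3 loses one logarithm in creating mass and another in rounding it. Rounding with constant loss is possible when savings are fixed, but ours decay, and the rounding must be revised whenever a saving halves. We pay for each revision by destroying half of the mass involved. With relaxation $1+\epsilon$, only $O(\log(1/\epsilon))$ scales of saving matter. Each halving will cost $O(w_i)$ in potential, so this loss is additive.

Fix $0<\epsilon\le1/2$, and put $N=\lceil4/\epsilon\rceil$, $\delta=1/N$, and $L=\lceil\log_2(16/\epsilon)\rceil$. In each stage, $v_i$ has $L$ *items* $e=(i,s)$, one for each *size*

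$$s\in\{w_i/4,\ w_i/8,\ \dots,\ w_i/2^{L+1}\}.$$

Item $e$ has size $s_e=s$ and weight $w_e=w_i$. It also has a mass $x_e$, initially 0, and a *marker* $z_e$, initially $a_i$. Items disappear when their stage ends. The sizes of a table sum to less than $2b_i$, so by (1),

$$\delta\sum_es_e\le D\quad\text{whenever }D>\epsilon H.\tag{3}$$

After the arrivals of a step, and any resulting changes of stage, we do the following.

1. *Expiry.* For each active table, find the smallest size $s$, if any, with $\sigma_i(z_{i,s})<s$. We say that $s$ *triggers* an expiry. For every size $s'\ge s$, halve $x_{i,s'}$ and set $z_{i,s'}=a_i$.
2. *Growth.* Let $V=\sum_ex_e\min(s_e,D)$. While $D>\epsilon H$ and $V<6D$, increase every $x_{i,s}$ at rate
$$\frac1{w_i}\sum_{s'\ge s}\frac s{s'}\,(x_{i,s'}+\delta)\min(s',D).$$

The mass created on a table is the total increase over its items. The rule for forced flushes therefore ensures $x_e\le1$.

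After the expiries, every item satisfies $\sigma_i(z_{i,s})\ge s$, since a fresh marker has saving $b_i>w_i/4$. Both operations also preserve the inequality

$$x_{i,s/2}\ge x_{i,s}/2\tag{4}$$

between consecutive sizes.

**Lemma 4.** $C=O(\log(1/\epsilon))\cdot R$.

*Proof.* Since $\sum_{s\le s'}s/s'<2$, inequality (3) shows that $C$ grows at rate at most $2(V+\delta\sum_es_e)\le14D$.

Let $s_i$ be the largest size of $v_i$ that is at most $\sigma_i(r_i)$, and set

$$\Phi_i=w_i\ln\frac{1+\delta}{x_{i,s_i}+\delta}.$$

If there is no such size, or $v_i$ is inactive, set $s_i=0$ and $\Phi_i=0$.

Consider a moment of growth. An active table with $s_i=0$ has $\sigma_i(r_i)<w_i/2^{L+1}\le\epsilon b_i/8$. By (1), these savings sum to at most $D/4$. Every other active table has $s_i\ge\sigma_i(r_i)/4$, so Lemma 1 gives $\sum_is_i\ge D/16$. The term $s'=s_i$ in the growth rate of $x_{i,s_i}$ makes $\Phi_i$ fall at rate at least $\min(s_i,D)$. Thus $\sum_i\Phi_i$ falls at rate at least $D/16$, and $C$ is at most 224 times the total increase of the potentials.

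The potential $\Phi_i$ is zero until the first reset of a stage. A reset raises it by at most $w_i\ln(N+1)$. From then until the next reset or the end of the stage, it can increase in two ways.

First, arrivals may lower $s_i$. By concavity they never raise it, so it descends through at most $L$ sizes. By (4), each halving of $s_i$ adds at most $w_i\ln2$.

Second, an expiry triggered by some $s\le s_i$ halves $x_{i,s_i}$, which adds at most $w_i\ln2$. Each $s$ does this at most once. Indeed, after $s$ has triggered an expiry we have $z_{i,s}\ge r_i$. If it triggers another, then $\sigma_i(r_i)\le\sigma_i(z_{i,s})<s$, so by that time $s_i<s$.

The total increase is therefore at most $(\ln(N+1)+2L\ln2)R$. $\square$

Next we round the masses. Constant-loss rounding for items with sizes and weights is due to Adamaszek et al. [2], building on [4, 5]. We prove a discrete version suited to our setting.

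**Lemma 5.** *Suppose item sizes are powers of 2 and item weights lie in $\{1,4,16,\dots\}$. Starting from none, tokens are attached to and detached from items one at a time, and item $e$ always carries $m_e\le N$ tokens. One can maintain sets of items $S_1,\dots,S_N$, online and deterministically, so that:*

1. *an item without tokens belongs to no set;*
2. *a token operation on $e$ causes insertions of total weight at most $7w_e$, summed over all sets;*
3. *for every $D>0$ with $\sum_em_e\min(s_e,D)\ge5ND$, each set contains either an item of size at least $D$ or items of total size at least $2D$.*

*Proof.* We take $S_\omega=P_\omega\cup Q_\omega$ and maintain the two families separately. Consider an operation on an item $e$ of size $s$ and weight $4^c$.

*The sets $P_\omega$.* Each item lies in as many of these sets as it has tokens. For each size and each $d\ge0$, the numbers of items of that size and of weight at least $4^d$ differ by at most one between any two sets.

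To update, first add $e$ to a set that lacks it, or remove it from a set that contains it. Then restore the balance for size $s$ and $d=c,c-1,\dots,0$ in turn. While the largest and smallest counts differ by at least two, move an item of size $s$ and weight $4^d$ from a set with the largest count to one with the smallest. The counts for $d+1$ are already balanced, so the first set has more such items than the second, and has one that the second lacks.

Let $M_d$ be the number of moves for $d$. The total count changes by one. Hence some interval $[u,u+1]$, with $u$ an integer, contains all the old counts and the new average. When we reach $d$, the distances of the counts from this interval sum to at most $1+2\sum_{d'>d}M_{d'}$.

Each move lowers a count that is at least $u+1$ and raises one that is at most $u$. At least one of the two is outside the interval, so the sum of distances drops by at least one. It follows that $M_d\le3^{c-d}$. The inserted weight is at most $4^c+\sum_{d\le c}3^{c-d}4^d\le5\cdot4^c$.

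*The sets $Q_\omega$.* Tokens inherit the size and weight of their item. Order them by decreasing size, breaking ties by time of attachment. Let $U_d$ consist of the first $N$ tokens of weight at least $4^d$, or all of them if there are fewer. A token of $U_d$ heavier than $4^d$ also lies in $U_{d+1}$.

We color the tokens of $\bigcup_dU_d$ with $1,\dots,N$ so that the colors within each $U_d$ are distinct. The set $Q_\omega$ consists of the items that have a token of color $\omega$.

The operation leaves $U_d$ unchanged for $d>c$, and brings at most one new token into each other $U_d$. Process $d=c,\dots,0$ in turn. The tokens of $U_d$ heavier than $4^d$ already have distinct colors. A token of weight $4^d$ that remains in $U_d$ keeps its color, unless a heavier token of $U_d$ now has that color. All other tokens of weight $4^d$ in $U_d$ receive distinct free colors.

Let $M'_d$ be the number of tokens receiving a color in this way. A heavier token causes a conflict only if it is new to $U_d$ or has just received a color, and it causes at most one. Therefore $M'_d\le1+\sum_{d'>d}M'_{d'}$, which gives $M'_d\le2^{c-d}$. The inserted weight is at most $2\cdot4^c$.

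This proves the first two properties. For the third, suppose at least $N$ tokens have size at least $D$. Then $U_0$ consists of $N$ such tokens, and every $Q_\omega$ contains an item of size at least $D$.

Otherwise $\sum_{e:s_e<D}m_es_e\ge4ND$. For each size, $P_\omega$ has at least the average number of items of that size, minus one. The powers of 2 below $D$ sum to less than $2D$. Hence the items of $P_\omega$ have total size at least $4D-2D=2D$. $\square$

We apply Lemma 5 with $m_e=\lfloor Nx_e\rfloor$. When an expiry halves $x_e$, we detach *all* tokens of $e$, move its marker, and attach the required number of new tokens. When a stage ends, we detach all tokens of its items.

This defines $N$ deterministic maintenance schemes. Scheme $\omega$ performs the forced flushes. At the end of a step, it also flushes $v_i$ if $S_\omega$ contains an item of $v_i$ that was inserted during that step.

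**Lemma 6.** *Every scheme has relaxation $1+\epsilon$, and the average cost of the schemes is at most $29C$.*

*Proof.* Suppose $e=(i,s)$ belongs to $S_\omega$ at the end of a step. Its marker was last set at a moment when $e$ had no tokens. Its latest insertion into $S_\omega$ came after that moment and caused a flush. So scheme $\omega$ is at or beyond $z_e$, and saves at least $s$ on $v_i$.

If $D\le\epsilon H$, the pending cost is at most $B\le(1+\epsilon)H$. Otherwise $V\ge6D$, and (3) gives $\sum_em_e\min(s_e,D)\ge5ND$. The sizes of one table's items in $S_\omega$ sum to less than twice the largest of them. Either alternative of Lemma 5 therefore gives total saving at least $D$, and the pending cost is at most $H$.

Whenever tokens are detached from an item, their number is at most $2N$ times the mass destroyed. The tokens remaining at the end number at most $N$ times the remaining mass. Counted by weight, attachments therefore total at most $2NC$, and so do detachments. By Lemma 5, insertions have total weight at most $28NC$, and they pay for all unforced flushes. Forced flushes cost each scheme at most $C$. $\square$

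The algorithm chooses $\omega$ uniformly at random at the start and follows scheme $\omega$. Lemmas 1, 4, and 6 yield our main upper bound.

**Theorem 3.** *For concave costs and $0<\epsilon\le1/2$, there is a randomized algorithm with relaxation $1+\epsilon$ that is $O(\log(1/\epsilon))$-competitive against an oblivious adversary. It is a uniform mixture of $\lceil4/\epsilon\rceil$ deterministic algorithms.*

**Corollary 1.** *For integer-valued concave costs, there is a randomized algorithm without relaxation that is $O(\log H)$-competitive against an oblivious adversary.*

*Proof.* Round $H$ down to an integer and take $\epsilon=1/(2H)$. An integer pending cost of at most $H+1/2$ is at most $H$. $\square$

## 5 Lower Bounds

The classical paging arguments [10, 14] supply all but one of the lower bounds in our table. Take $k+1$ tables with $f_i(x)=1$ for $x\ge1$, and suppose at most $k$ of them may have pending updates. Send one update per step. The optimum needs only one flush per maximal run of steps involving at most $k$ tables.

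Always updating a table with nothing pending forces ratio at least $k$ on a deterministic algorithm. Uniformly random updates cost any algorithm at least $1/(k+1)$ per step in the long run, while runs have expected length $\Theta(k\log(k+1))$. This gives ratio $\Omega(\log(k+1))$. Without relaxation, take $k=\lfloor H\rfloor$. For $1/H\le\epsilon\le1/2$, take $k=\lceil1/\epsilon\rceil-1$ and multiply the costs by $H/k$.

It remains to match Theorem 2. We use online set cover in the following form. There are $m$ *objects*, and $T$ non-empty sets of objects, called *clauses*, arrive in turn. A strategy maintains a growing set $U$ of objects that meets every clause seen so far. The tests in the next proof are in the spirit of Feige's partition systems [9].

**Lemma 7.** *Let $k\ge1$, $m=2^{3k}$, and $T=2k\,2^{6k}$. There is a distribution on sequences of $T$ clauses such that some $2^k$ objects always meet all the clauses, while every deterministic online strategy has $\mathbb E|U|\ge k^22^k/20$.*

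*Proof.* The construction has generations $t=0,\dots,k-1$. Generation $t$ starts with $2^{k-t}$ *groups*. Each group consists of $2^{2k-t}$ *bundles* of $2^t$ objects, and all bundles are disjoint. Pair up the groups, and treat the pairs one after another as follows.

Call the two groups of a pair left and right. Initially all their bundles form one *class*. In each of $2k-t$ rounds, we present a list of clauses called a *test*, and then split every class in two. One part receives a uniformly random half of the left bundles of the class and an independent uniformly random half of its right bundles.

After these rounds, each class has one bundle on each side, and we merge the two. A uniformly random half of the merged bundles forms a group of the next generation. The objects in the other half are *discarded*.

Every clause of a test is formed by choosing one side in each class, and then one object from each bundle of the class on that side. Any bundle surviving the last generation has $2^k$ objects. In every round of every pair, it contains a left and a right bundle from a common class. It therefore meets all clauses.

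We now specify the tests. For a bundle $\alpha$, put $\phi(\alpha)=|U\cap\alpha|/2^t$, and call $\alpha$ *heavy* if $\phi(\alpha)\ge1/2$. Let $\phi$ be the sum of $\phi(\alpha)$ over the current pair. Call $U$ *weak* if $\phi\le k$ and no class contains two heavy bundles.

Fix a weak $U$, and form a clause by independent uniform choices. Recall that $1-y\ge4^{-y}$ for $0\le y\le1/2$. If a class has a heavy bundle $\alpha$, we choose the opposite side with probability $1/2\ge4^{-\phi(\alpha)}$. Thus the clause misses $U$ with probability at least $4^{-\phi}\ge4^{-k}$.

The probability that $U$ meets $m4^k$ independent such clauses is at most $e^{-m}$. There are at most $2^m$ sets $U$, so some list of $m4^k$ clauses is met in full by no weak set. Fix such a list, as a function of the current classes, to be the test. There are fewer than $2^k$ pairs, each with at most $2k$ tests. We repeat the last clause until there are exactly $T$.

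Consider one pair. Let $\phi^*$ be the value of $\phi$ after its last test, and let $p=\Pr[\phi^*\le k]$. The number of classes containing a heavy bundle never decreases, and it is at most $2\phi^*$ after the last split.

After any test with $\phi\le k$, some class contains two heavy bundles. The following split separates them with probability at least $1/2$, which increases that number. There are at least $k$ rounds, and in each of them $\phi\le k$ holds with probability at least $p$. Hence $2\,\mathbb E\phi^*\ge kp/2$. We also have $\mathbb E\phi^*\ge k(1-p)$, and the two bounds together give $\mathbb E\phi^*\ge k/5$.

In expectation, the pair therefore discards at least $2^tk/10$ objects of $U$. Generation $t$ has $2^{k-t-1}$ pairs, and no object is discarded twice. Summing over the $k$ generations proves the lemma. $\square$

We now encode clauses as updates. Under the cost function below, the saving from an earlier flush is determined, within a constant factor, by the size of the latest burst of updates. The adversary can thus choose anew, for each clause, which earlier flushes are useful.

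**Lemma 8.** *Let $m,T\ge2$ and $H=mT+1$. There are concave cost functions for tables $v_0,\dots,v_m$, with $f_i(1)\ge1$, and an online translation of any $T$ clauses over $\{1,\dots,m\}$ into a block of updates, such that:*

1. *if $S$ meets all the clauses and $v_0$ starts with nothing pending, the block can be served at cost at most $(|S|+2)T$, leaving nothing pending on $v_0$;*
2. *a deterministic online algorithm without relaxation, started in any state, yields an online covering strategy with $|U|\le2A/(T-1)$, where $A$ is its cost on the block.*

*Proof.* Put $K=4mT$ and $X=K^{2T+1}$. For $x\ge1$, define

$$f_0(x)=1+\frac xX,\qquad f_i(x)=T+\frac1X-\frac1{\min(x,X)}\quad(1\le i\le m).$$

With $f_i(0)=0$, these functions are concave and non-decreasing. For $i\ge1$ and $x\ge1$ we have $T-1\le f_i(x)\le T$, and $f_i(x)=T$ when $x\ge X$.

The first step of the block sends $X$ updates to each of $v_1,\dots,v_m$. The $j$-th clause $E$ then becomes a round of $T+1$ steps. Put $\Delta=K^{2j}$. The first step of the round sends $\Delta$ updates to each $v_i$ with $i\in E$, and $K\Delta$ updates to each other $v_i$ with $i\ge1$. Each of the remaining $T$ steps sends $mX/(K\Delta)$ updates to $v_0$.

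For the first claim, flush the tables of $S$ in the first step of the block, and flush $v_0$ in the last step of every round. Whenever $v_0$ has nothing pending, the total pending cost is at most $mT$.

In round $j$, choose $i\in S\cap E$. The earlier rounds sent at most $\Delta$ updates to $v_i$, so it has at most $2\Delta$ pending. Its pending cost is at most $T+1/X-1/(2\Delta)\le T-1/(4\Delta)$. The pending cost of $v_0$ is at most $1+Tm/(K\Delta)=1+1/(4\Delta)$. The total is therefore at most $H$, and each flush of $v_0$ costs at most 2.

For the second claim, simulate the algorithm, and add $i\ge1$ to $U$ whenever it processes any update of $v_i$. Each such addition costs the algorithm at least $T-1$. If a clause $E$ is disjoint from $U$ when it arrives, also add an arbitrary element of $E$. It suffices to show that the algorithm then pays at least $T-1$ in this round.

This is clear if it processes one of $v_1,\dots,v_m$ during the round. Otherwise, throughout the round, each table of $E$ has at least $X$ updates pending, and each other $v_i$ with $i\ge1$ has at least $K\Delta$. Their total pending cost exceeds $mT-m/(K\Delta)$. One step of updates to $v_0$ has cost $1+m/(K\Delta)$, which does not fit under $H$. So the algorithm processes updates of $v_0$ in each of the last $T$ steps, and pays at least $T$. $\square$

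**Theorem 4.** *For every sufficiently large $H$, there are real-valued concave cost functions with $f_i(1)\ge1$ for which every randomized algorithm without relaxation has competitive ratio $\Omega(\log^2H)$ against an oblivious adversary.*

*Proof.* Concatenate $P$ blocks obtained through Lemma 8 from independent sequences of Lemma 7. Then $\mathrm{OPT}\le P(2^k+2)T\le2^{k+1}PT$.

Condition on the algorithm's random choices and on the earlier blocks. By the two lemmas, its expected cost on the next block is at least

$$\frac{T-1}2\cdot\frac{k^22^k}{20}\ge\frac{k^22^kT}{80}.$$

Letting $P$ grow removes any additive term, so the ratio is at least $k^2/160$ for the bound $H_k=2k\,2^{9k}+1$. For general $H$, take the largest $k$ with $H_k\le H$ and multiply all costs by $H/H_k$. $\square$

## 6 Conclusions

For concave costs and an oblivious adversary, the optimal ratio without relaxation is $\Theta(\log^2H)$ in general and $\Theta(\log H)$ for integer-valued costs. With relaxation $1+\epsilon$ and $1/H\le\epsilon\le1/2$, it is $\Theta(\log(1/\epsilon))$.

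Two questions remain. For $\epsilon$ smaller than every inverse polynomial in $H$, our bounds leave a gap between $\Omega(\log H)$ and $O(\min\{\log(1/\epsilon),\log^2H\})$. Also, Lemma 4 uses concavity to ensure that savings only decay, and we do not know whether Theorem 3 extends to all subadditive costs.
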